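# The Metropolis-adjusted Langevin algorithm with a fixed variance: Exponential time scales and aging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis-adjusted Langevin algorithm for an $n$-fold product target, with a proposal variance that does not depend on $n$. For a Gaussian target, Jourdain, Lelièvre and Miasojedow (*Bernoulli* **20** (2014) 1930–1978) showed that the limits of large dimension and of a large number $k$ of iterations do not commute. We determine what happens between the two, for general targets with Gaussian tails. When $k=e^{sn}$, the components are asymptotically independent, with an explicit law. After an initial stage, this law is the closest one to the target, in Kullback–Leibler divergence, among those whose acceptance probability is at least $1/k$.

We also obtain the exact exponential order of the mixing time, which is exponentially larger than the inverse of the average acceptance rate. When the initial stage ends early enough, the total variation distance has a Gaussian profile in $\ln k$. For non-Gaussian targets the chain then ages according to the arcsine law, as in trap models of spin glasses, although the target has neither disorder nor interaction.

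## 1. Introduction

The Metropolis–Hastings algorithm samples a density on $\mathbb R^n$ by proposing random moves and rejecting enough of them to make the chain reversible. In the Metropolis-adjusted Langevin algorithm (MALA), the proposal is one Euler step of the Langevin diffusion. The usual test case for the effect of the dimension is the product target
$$\Pi=\pi^{\otimes n},\qquad \pi=e^{-V}.$$
A nondegenerate acceptance rate requires a proposal variance of order $n^{-1/3}$ at equilibrium [22], and may require order $n^{-1/2}$ in the transient phase [9, 15, 17].

Jourdain, Lelièvre and Miasojedow [15, Proposition 3] also considered a variance $\ell^2<4$ independent of $n$, with a standard Gaussian target and an overdispersed initial condition. In the limit $n\to\infty$ all moves are accepted, and the limiting chain converges to $\mathcal N(0,1/(1-\ell^2/4))$. For fixed $n$, on the other hand, each component converges to $\mathcal N(0,1)$. They observe that convergence should therefore deteriorate with $n$. This leaves a natural question: *what does the algorithm sample between the two limits, and when does it reach the target?*

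This article answers the question for Gaussian and non-Gaussian targets. The relevant times are $k=e^{sn}$, and there are three findings.

First, the components at such times are asymptotically independent, and we identify their law. For a non-Gaussian target and small $s$, it is a step function of $s$ which depends on the initial condition. Beyond an explicit threshold, the initial condition is forgotten and the law solves an entropy minimization problem. In the Gaussian setting of [15], it is a centered Gaussian law whose variance decreases continuously from $1/(1-\ell^2/4)$ to $1$.

Second, we find the mixing time in total variation. Apart from the initial stage, it is governed by the acceptance probability at a typical point of the target, which is exponentially smaller than the average acceptance rate.

Third, between the initial stage and the mixing time, a non-Gaussian chain ages: the probability that it does not move between times $k$ and $(1+t)k$ has a limit in $(0,1)$, given by the generalized arcsine law.

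The results are stated and discussed in Section 2. Section 3 estimates the acceptance probability, and Section 4 studies the chain of accepted moves. Convergence is proved in Section 5 and aging in Section 6. Section 7 treats Gaussian and nearly Gaussian targets. Three technical lemmas are proved in the appendices.

## 2. Limits on exponential time scales

### 2.1. The algorithm and the convergence results

We assume throughout that $\int e^{-V}=1$ and
$$V\in C^1(\mathbb R),\qquad \lim_{|x|\to\infty}V'(x)/x=1,\qquad 0<\ell<2.\tag{1}$$
Any other positive limit of $V'(x)/x$ reduces to this one by rescaling. No convexity is needed.

Set $h=\ell^2$ and $b=1-h/2$. Let $q(x,\cdot)$ be the density of $\mathcal N(x-\frac h2V'(x),h)$, and let
$$p(x,y)=\pi(x)q(x,y),\qquad r(x,y)=\ln\frac{p(y,x)}{p(x,y)}.$$
From $x\in\mathbb R^n$, the MALA chain $(X_k)$ draws independent $y_i$ with densities $q(x_i,\cdot)$. It moves to $y$ with probability $1\wedge e^{S(x,y)}$, where $S(x,y)=\sum_ir(x_i,y_i)$. We write $\alpha(x)$ for the resulting probability of leaving $x$, and $\bar\alpha=\langle\Pi,\alpha\rangle$ for the average acceptance rate. Brackets denote integration, and the dependence on $n$ is left implicit.

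The components of $X_0$ are i.i.d. with a law $m$ which is sub-Gaussian, meaning that $\langle m,e^{\varepsilon x^2}\rangle<\infty$ for some $\varepsilon>0$. Dirac masses are allowed. We always work in one of the following two cases.

* *The non-Gaussian case:* $V$ is not a quadratic polynomial.
* *The Gaussian case* of [15]: $\pi=\mathcal N(0,1)$ and $\langle m,x^2\rangle>v_0:=1/(1-h/4)$.

For $\theta\in[0,1]$, let
$$\Lambda_\theta(x)=\ln\int q(x,y)e^{\theta r(x,y)}\,dy,$$
and let $Q_\theta$ be the Markov kernel with density $q_\theta(x,y)=q(x,y)e^{\theta r(x,y)-\Lambda_\theta(x)}$. For a probability measure $\mu$ with a finite second moment, set
$$R(\mu)=-\min_{\theta\in[0,1]}\langle\mu,\Lambda_\theta\rangle\ge0,\qquad J(\mu)=H(\mu|\pi)+R(\mu),$$
where $H$ is the Kullback–Leibler divergence. The minimizer is unique and is denoted by $\theta(\mu)$. We shall see that $\alpha(x)\approx e^{-nR(\mu)}$ when the empirical measure $L(x)=\frac1n\sum_i\delta_{x_i}$ is close to $\mu$.

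Two families of laws describe the limit. The first is the sequence
$$m_0=m,\qquad m_{j+1}=m_jQ_{\theta(m_j)}.\tag{2}$$
The second is
$$\pi_u\propto\pi\,e^{u\Lambda_{\vartheta_u}},\qquad u\in[0,1],\tag{3}$$
where $\vartheta_u$ minimizes $\theta\mapsto\langle\pi,e^{u\Lambda_\theta}\rangle$ over $[0,1]$ for $u>0$, and $\vartheta_0=\theta(\pi)$. By Lemma 3 below, $R(\pi_u)$ is continuous and strictly decreasing in $u$. Define
$$s_+=R(\pi),\qquad s_-=R(\pi_1)>0,\qquad s_m=s_-\vee\sup_jR(m_j).$$
For $s\in[s_-,s_+]$, let $u(s)$ solve $R(\pi_u)=s$, and put $u(s)=0$ for $s>s_+$. By the same lemma,
$$\pi_{u(s)}=\operatorname{argmin}\{H(\mu|\pi):R(\mu)\le s\}.\tag{4}$$

A sequence $k=k_n$ *has exponent $s$* if $\frac1n\ln k\to s$. Measures on $\mathbb R$ converge in the quadratic Wasserstein distance, and random measures converge in probability. By exchangeability, $L(X_k)\to\mu$ implies that any fixed number of components of $X_k$ are asymptotically i.i.d. with law $\mu$ [23, Proposition 2.2].

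**Theorem 1.** *Let $k$ have exponent $s>0$.*

(i) *If $s<\sup_jR(m_j)$ and $s$ is not one of the values $R(m_j)$, then $L(X_k)\to m_j$, where $j$ is the first index such that $R(m_j)>s$.*

(ii) *If $s>s_m$, then $L(X_k)\to\pi_{u(s)}$.*

*In the non-Gaussian case $m_j\to\pi_1$, so that $\sup_jR(m_j)=s_m$ and these statements cover all but countably many $s$.*

In particular, the indefinite acceptance of all moves found in [15] is specific to Gaussian targets. For any other $V$ satisfying (1), the acceptance probability becomes exponentially small after a bounded number of moves.

Let $d(k)=\sup_B|\mathbb P(X_k\in B)-\Pi(B)|$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** (i) *Let $k$ have exponent $s$. If $s>s_m\vee s_+$, then $d(k)\to0$. If $s<s_m\vee s_+$ and $s_m\ne s_+$, then $d(k)\to1$.*

(ii) *Assume $s_m<s_+$, and let $\varsigma^2>0$ be the variance of $\Lambda_{\theta(\pi)}$ under $\pi$. If $\ln k=ns_++z\varsigma\sqrt n+o(\sqrt n)$ with $z\in\mathbb R$, then $d(k)\to\Phi(-z)$.*

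**Theorem 3.** *In the non-Gaussian case, let $k$ have exponent $s\in(s_m,s_+)$ and set $\beta=1-u(s)\in(0,1)$. For every $t>0$,*
$$\mathbb P\big(X_j=X_k\text{ for }k\le j\le(1+t)k\big)\longrightarrow\frac1{\Gamma(\beta)\Gamma(1-\beta)}\int_0^{1/(1+t)}x^{\beta-1}(1-x)^{-\beta}\,dx.$$

The condition $s_m<s_+$ holds as soon as $J(m)<s_+$, since $J(m_j)$ is nonincreasing (Proposition 2). It also holds for all small perturbations of the setting of [15].

**Proposition 1.** *Fix $\ell$ and $m$ with $\langle m,x^2\rangle>v_0$. If $\sup_x|V'(x)-x|$ is small enough, then $s_m<s_+$.*

In the Gaussian case itself, the whole evolution is explicit.

**Theorem 4.** *In the Gaussian case, $s_m=s_-$. If $k$ has exponent $s>0$, then $L(X_k)\to\mathcal N(0,v(s))$. Here $v(s)=1$ for $s\ge s_+$, and on $(0,s_+]$ the function $v$ decreases from $v_0$ to $1$ along the curve*
$$v=\frac{hw}{w^2-b^2},\qquad s=\frac{\ln w}2-\frac{(w-1)(w-b^2)}{2(w^2-b^2)},\qquad 1<w\le w_+:=\frac{h+\sqrt{h^2+4b^2}}2.\tag{5}$$

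### 2.2. A formal derivation

The following argument is only a guide to the proofs. Conditioning a proposal on its acceptance tilts each of its components from $Q_0$ to $Q_\theta$, which explains (2). The chain is held at its $j$th position for about $e^{nR(m_j)}$ iterations, which explains Theorem 1(i).

The chain of accepted moves has invariant law proportional to $\alpha\Pi$, and it turns out to forget its past in $e^{o(n)}$ moves. It visits configurations with empirical measure $\mu$ at a frequency proportional to $e^{-nJ(\mu)}$, and each visit lasts $e^{nR(\mu)}$ iterations. In a run of length $k=e^{sn}$, no visit can contribute more than $k$ iterations. The time spent near $\mu$ is thus proportional to
$$\exp\big(-nH(\mu|\pi)-n(R(\mu)-s)^+\big),$$
which for $s\ge s_-$ is largest at (4). Near this maximum, the holding times have a power tail of index $1-u(s)<1$. Their sums behave like a stable subordinator, whence Theorem 3.

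### 2.3. Relation to previous results

It is known that too large a variance can make the spectral gap of MALA exponentially small [8, 18, 24]. These bounds are one-sided and do not describe the law of the chain. The large deviation principle of [19] concerns time averages in a fixed dimension. To our knowledge, neither the exponent of Theorem 2 nor the laws of Theorems 1 and 4 have been identified before.

For a Gaussian target and $\ell^2=2$, MALA is an independence sampler, and (5) gives $s_+=H(\mathcal N(0,1)|\mathcal N(0,2))$. This is the sample size exponent found by Chatterjee and Diaconis [7] for importance sampling. The functional $R(\pi)$ plays the same role for a state-dependent proposal.

Arcsine aging originates in Bouchaud's trap model [5]. Its derivation from the convergence of a clock process is the scheme of Ben Arous and Černý [3]. For Metropolis dynamics of the random energy model, see [6, 13]. In those works the traps come from a random landscape, whereas here they are created by the rejection step. The gradual slowing down in the Gaussian case is closer to the entropic aging of Barrat and Mézard [2].

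### 2.4. Practical counterparts

We shall prove that $\bar\alpha=e^{-nJ(\pi_1)+o(n)}$, with $s_-<J(\pi_1)<s_+$. The inverse acceptance rate therefore underestimates the mixing time by an exponential factor.

In the Gaussian case, $J(\pi_1)=\frac12\ln(1+\ell^6/64)$. For $\ell=1$,
$$s_-\simeq0.0050,\qquad J(\pi_1)\simeq0.0078,\qquad s_+\simeq0.0120.$$
These exponents are small: for $n=1000$, $e^{ns_+}$ is about $1.6\times10^5$.

Note also that the limit in Theorem 1(ii) does not depend on $m$. For $s_m<s<s_+$, runs from different initial laws produce the same empirical distribution of components, and it is not the target.

## 3. The acceptance probability

The letters $c,C$ denote positive constants independent of $n$, and "w.h.p." means with probability tending to one. A sequence of sets $B\subset\mathbb R^n$ is *$\mu$-negligible* if $\mu^{\otimes n}(B)\le e^{-cn}$ for some $c$ and all large $n$.

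The Wasserstein topology is generated by the continuous test functions of quadratic growth. By Chernoff's bound, $\{L\notin O\}$ is thus $\mu$-negligible whenever $\mu$ is sub-Gaussian and $O$ is a neighborhood of $\mu$.

The following elementary facts are proved in Appendix A.

**Lemma 1.** (i) *One has $e^{-C(1+x^2+y^2)}\le p(x,y)\le Ce^{-c(x^2+y^2)}$ and $r(x,y)\le C(1+x^2)$. For fixed $x$, $r(x,y)\to-\infty$ as $|y|\to\infty$.*

(ii) *There are $\lambda<1$, $c$ and $C$ such that, for every $x$ and every positive nondecreasing function $A$, a variable $Y$ with density proportional to $q(x,y)A(r(x,y))$ satisfies*
$$\mathbb P(|Y|>\lambda|x|+t)\le Ce^{-ct^2},\qquad t\ge0.$$

(iii) *For $\theta>0$, $\Lambda_\theta(x)\to\infty$ as $|x|\to\infty$.*

(iv) *If $r(x,y)=F(x)+G(y)$ almost everywhere, then $V$ is quadratic.*

The first two $\theta$-derivatives of $\Lambda_\theta(x)$ are the mean and variance of $r(x,\cdot)$ under $Q_\theta(x,\cdot)$. Hence $\Lambda_\theta(x)$ is strictly convex in $\theta$, and Lemma 1 gives
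$$|\Lambda_\theta(x)|\le C(1+x^2),\qquad\int|r|^jq_\theta\,dy\le C_j(1+x^2)^j,\qquad q_\theta(x,y)\le e^{C(1+x^2)}.\tag{6}$$
All these quantities are continuous in $(\theta,x)$. It follows that $R(\mu)$ and $\theta(\mu)$ are continuous in $\mu$. The minimizer $\theta=\theta(\mu)$ is characterized by
$$(\theta'-\theta)\langle\mu,\partial_\theta\Lambda_\theta\rangle\ge0\quad\text{for all }\theta'\in[0,1].\tag{7}$$

### 3.1. Exponential estimates

We call $D(x)=-\frac1n\ln\alpha(x)$ the *depth* of $x$.

**Lemma 2.** *For all $x\in\mathbb R^n$,*
$$0\le D(x)-R(L(x))\le\frac Cn\Big(\sum_i(1+x_i^4)\Big)^{1/2}.\tag{8}$$
*In particular $nD(x)\le C(n+|x|^2)$, and $L(x^n)\to\mu$ implies $D(x^n)\to R(\mu)$. Under $\Pi$, the variable $(\ln\alpha+ns_+)/\sqrt n$ converges in law to $\mathcal N(0,\varsigma^2)$.*

**Proof.** Let $\phi_\theta(t)=\theta t^++(1-\theta)t^-$, a nonnegative $1$-Lipschitz function. For every $\theta\in[0,1]$,
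$$\alpha(x)=e^{\sum_i\Lambda_\theta(x_i)}\int e^{-\phi_\theta(S(x,y))}\,Q_\theta^{\otimes n}(x,dy)\le e^{\sum_i\Lambda_\theta(x_i)}.\tag{9}$$
Take $\theta=\theta(L(x))$. By (7), $\phi_\theta$ vanishes at the mean of $S$ under $Q_\theta^{\otimes n}(x,\cdot)$. Jensen's inequality bounds the integral below by $\exp(-\sqrt{\operatorname{Var}S})$, and (6) yields (8). If $L(x^n)$ converges, uniform integrability gives $\max_i(x_i^n)^2=o(n)$, so the right-hand side of (8) tends to zero.

Now let $x\sim\Pi$, $\theta=\theta(\pi)$ and $\bar r=\langle\pi,\partial_\theta\Lambda_\theta\rangle$, so that $\phi_\theta(n\bar r)=0$. Given $x$, the sum $S$ has mean $n\bar r+O_{\mathbb P}(\sqrt n)$ and variance of order $n$, and the third moments of its terms sum to $O_{\mathbb P}(n)$. By the Berry–Esseen theorem, for each $\varepsilon>0$ the conditional probability of $|S-n\bar r|\le\varepsilon\sqrt n$ is bounded away from zero in probability. The integral in (9) is therefore $e^{o_{\mathbb P}(\sqrt n)}$. The central limit theorem for $\sum_i\Lambda_\theta(x_i)$ concludes the proof. ∎

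### 3.2. The variational problem

Write $H_u=H(\pi_u|\pi)$ and $p_\theta(x,y)=p(x,y)^{1-\theta}p(y,x)^\theta$.

**Lemma 3.** *The laws $\pi_u$ are sub-Gaussian, and $\theta(\pi_u)=\vartheta_u>0$. The function $u\mapsto R(\pi_u)$ is positive, continuous and strictly decreasing. For every $\mu$,*
$$H(\mu|\pi)+uR(\mu)\ge H_u+uR(\pi_u)+H(\mu|\pi_u).\tag{10}$$

**Proof.** We have $\pi e^{\Lambda_\theta}=\int p_\theta\,dy\le Ce^{-cx^2}$. By interpolation, $\pi e^{u\Lambda_\theta}\le Ce^{-cx^2}$ for $u\in[0,1]$. For $u>0$, the function minimized by $\vartheta_u$ is strictly convex, and its first-order condition is (7) with $\mu=\pi_u$. Thus $\theta(\pi_u)=\vartheta_u$. Uniqueness of $\vartheta_u$ and dominated convergence give the continuity of $u\mapsto\pi_u$.

If $\vartheta_u=0$, then $\pi_u=\pi$, and (7) gives $\iint pr\ge0$. But $-\iint pr$ is the divergence between $p$ and its transpose, which is positive. So $\vartheta_u>0$, and $R(\pi_u)>0$ by strict convexity. Lemma 1(iii) now also gives $\varsigma>0$.

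The normalizing constant in (3) is
$$\langle\pi,e^{u\Lambda_{\vartheta_u}}\rangle=e^{-H_u-uR(\pi_u)}.\tag{11}$$
Inequality (10) follows from this and from $R(\mu)\ge-\langle\mu,\Lambda_{\vartheta_u}\rangle$. Adding two instances of (10) gives
$$(u'-u)\big(R(\pi_u)-R(\pi_{u'})\big)\ge H(\pi_u|\pi_{u'}).$$
If $\pi_u=\pi_{u'}$ with $u\ne u'$, then $\vartheta_u=\vartheta_{u'}$ and $\Lambda_{\vartheta_u}$ is constant, contrary to Lemma 1(iii). ∎

Inequality (10) implies (4). It also shows that $\pi_1$ is the unique minimizer of $J$ and, with $\mu=\pi$, that
$$J(\pi_u)<s_+\quad\text{for }0<u\le1.\tag{12}$$

Let $k$ have exponent $s=R(\pi_u)$. Since $1\wedge k\alpha\le(k\alpha)^u$, formulas (9) and (11) give the inequality of measures
$$(1\wedge k\alpha)\,\Pi\le e^{-nH_u+o(n)}\,\pi_u^{\otimes n}.\tag{13}$$
For $\delta>0$, Lemma 2 gives $\pi_u^{\otimes n}(|D-s|\le\delta)\to1$. The law of large numbers for $\ln(\pi_u/\pi)$ then yields
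$$\Pi(|D-s|\le\delta)\ge e^{-nH_u-o(n)}.\tag{14}$$
In particular, the measure on the left of (13) has mass $e^{-nH_u+o(n)}$.

With $u=1$, formulas (9), (11) and (14) give $\bar\alpha=e^{-nJ(\pi_1)+o(n)}$. They also show that
$$\nu:=\alpha\Pi/\bar\alpha\le e^{o(n)}\pi_1^{\otimes n}.$$
Conversely, by Lemma 2, for each $\varepsilon>0$ and large $n$ one has $\pi_1^{\otimes n}\le e^{\varepsilon n}\nu$ on the set where $L$ is close enough to $\pi_1$. Consequently,
$$\nu(B)\text{ is exponentially small if and only if }B\text{ is }\pi_1\text{-negligible.}\tag{15}$$

## 4. Longtime behavior of the chain of accepted moves

Let $Z_0=X_0,Z_1,\dots$ be the successive positions of the chain, $\xi_j$ the time spent at $Z_j$, and $t_j=\xi_0+\dots+\xi_{j-1}$. Thus $X_k=Z_j$ for $t_j\le k<t_{j+1}$. It is classical (see [12]) that $Z$ is a Markov chain with kernel
$$K(x,dy)=\alpha(x)^{-1}\big(1\wedge e^{S(x,y)}\big)Q_0^{\otimes n}(x,dy),$$
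and that, given $Z$, the $\xi_j$ are independent geometric variables with means $1/\alpha(Z_j)$.

The kernel $K$ is reversible with respect to $\nu$, since $\nu(dx)K(x,dy)$ has the symmetric density
$$\omega(x,y)=\bar\alpha^{-1}e^{-|S(x,y)|/2}\prod_ip_{1/2}(x_i,y_i).\tag{16}$$
Because $1\wedge e^S\le e^{\theta S}$, we have for every $\theta\in[0,1]$
$$K(x,\cdot)\le e^{n(D(x)+\langle L(x),\Lambda_\theta\rangle)}\,Q_\theta^{\otimes n}(x,\cdot).\tag{17}$$
The prefactor is $e^{o(n)}$ when $L(x)\to\mu$ and $\theta=\theta(\mu)$.

### 4.1. The mean-field limit

For a sub-Gaussian law $\mu$, say that a random vector is *of type $\mu$* if it avoids each $\mu$-negligible set w.h.p. Its empirical measure then tends to $\mu$, and its depth to $R(\mu)$. In this subsection we only assume that $Z_0$ is of type $m$.

**Proposition 2.** (i) *For each fixed $j$, $Z_j$ is of type $m_j$.*

(ii) *The sequence $J(m_j)$ is nonincreasing, and finite for $j\ge1$. In the non-Gaussian case, $m_j\to\pi_1$.*

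(iii) *Suppose that $m_j\to m_\infty$, a law with density at least $e^{-C(1+x^2)}$. Then each $m_\infty$-negligible sequence of sets is $m_j$-negligible for all large $j$.*

**Proof.** Write $\theta_j=\theta(m_j)$. By Lemma 1(ii), the sub-Gaussian norm of $m_{j+1}$ is at most $\lambda$ times that of $m_j$, plus a constant. The $m_j$ are thus uniformly sub-Gaussian, hence relatively compact. Jensen's inequality and (6) give, for small $\varepsilon>0$,
$$\sup_j\int m_{j+1}^{1+\varepsilon}\,dy\le\sup_j\langle m_j,e^{C\varepsilon(1+x^2)}\rangle<\infty.\tag{18}$$

(i) Suppose that $Z_j$ is of type $m_j$ and that $m_{j+1}^{\otimes n}(B)\le e^{-cn}$. By Markov's inequality, the set $\{x:Q_{\theta_j}^{\otimes n}(x,B)>e^{-cn/2}\}$ is $m_j$-negligible. Hence $K(Z_j,B)\to0$ in probability, by (17).

(ii) The recursion (2) is an alternating minimization, in the spirit of [11]. For a probability density $\gamma$ on $\mathbb R^2$ with finite second moments and first marginal $\mu$, the chain rule gives
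$$\iint\gamma\ln\frac\gamma{p_\theta}=H(\mu|\pi)-\langle\mu,\Lambda_\theta\rangle+H(\gamma|\mu\otimes Q_\theta).$$
Finiteness of $J(m_j)$ for $j\ge1$ follows from (18). Suppose $J(m_j)<\infty$, and let $\gamma_j=m_j\otimes Q_{\theta_j}$, with transpose $\gamma_j^T$. By (7), for all $\theta$,
$$\iint\gamma_j\ln\frac{\gamma_j}{p_\theta}=J(m_j)-(\theta-\theta_j)\langle\gamma_j,r\rangle\le J(m_j).$$
Take $\theta=1-\theta_{j+1}$ and transpose. Since $p_\theta^T=p_{1-\theta}$,
$$J(m_{j+1})+H(\gamma_j^T|\gamma_{j+1})\le J(m_j).$$
This proves monotonicity, and also that $H(\gamma_j^T|\gamma_{j+1})\to0$.

Let $(\mu,\mu')$ be a limit point of $(m_j,m_{j+1})$, with $\theta=\theta(\mu)$ and $\theta'=\theta(\mu')$. Then $\mu\otimes Q_\theta$ is the transpose of $\mu'\otimes Q_{\theta'}$. Both $\mu$ and $\mu'$ therefore have positive densities, and almost everywhere
$$\frac{\mu(x)}{\pi(x)}e^{-\Lambda_\theta(x)}\,e^{(\theta+\theta'-1)r(x,y)}=\frac{\mu'(y)}{\pi(y)}e^{-\Lambda_{\theta'}(y)}.$$
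In the non-Gaussian case, Lemma 1(iv) forces $\theta+\theta'=1$, and then $\mu\propto\pi e^{\Lambda_\theta}$. Condition (7) becomes the first-order condition defining $\vartheta_1$. Hence $\mu=\pi_1$.

(iii) By Scheffé's lemma, $(\theta,x)\mapsto q_\theta(x,\cdot)$ is continuous with values in $L^1$. Thus (2) shows that $f_j=m_j/m_\infty\to1$ in $L^1(m_\infty)$. By (18), the uniform Gaussian tails and the Cauchy–Schwarz inequality, $(f_j)_{j\ge1}$ is bounded in $L^{1+2\varepsilon}(m_\infty)$ for small $\varepsilon$. So $\|f_j\|_{1+\varepsilon}\to1$. The claim follows from Hölder's inequality:
$$m_j^{\otimes n}(B)\le\|f_j\|_{1+\varepsilon}^n\;m_\infty^{\otimes n}(B)^{\varepsilon/(1+\varepsilon)}.\qquad∎$$

**Corollary 1.** *In the non-Gaussian case, for fixed $j_0$ and $N=e^{o(n)}$,*
$$\max_{j_0\le j\le N}D(Z_j)\le\sup_{j\ge j_0}R(m_j)+o_{\mathbb P}(1).$$

**Proof.** Let $s>\sup_{j\ge j_0}R(m_j)$. Then $s>s_-$, so $\nu(D\ge s)$ is exponentially small by (15). Let $B$ be the set of points from which $Z$ reaches $\{D\ge s\}$ within $N$ moves with probability above $1/n$. Stationarity gives $\nu(B)\le n(N+1)\nu(D\ge s)$, so $B$ is $\pi_1$-negligible. By Proposition 2, $Z_j\notin B$ w.h.p. for some fixed $j\ge j_0$. The finitely many earlier positions are handled by Proposition 2(i). ∎

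### 4.2. The spectral gap

Set $T=\lceil\exp(n^{2/5})\rceil$; what matters is that $\ln T=o(\sqrt n)$. With norms taken in $L^2(\nu)$, let
$$\mathcal V(f)=\|f\|^2-\|Kf\|^2=\int\operatorname{Var}_{K(x,\cdot)}(f)\,\nu(dx).$$

**Proposition 3.** *For large $n$ and all $f\in L^2(\nu)$, $\operatorname{Var}_\nu(f)\le n^{-3}T\,\mathcal V(f)$.*

The proof combines the complementary paths of Jerrum and Sinclair [14] with the Lyapunov argument of [1]. Ordering the coordinates so as to keep a sum balanced is an idea of Morris and Sinclair [20]. The following crude version, proved in Appendix B, is enough.

**Lemma 4.** *Let $d_1,\dots,d_n\in[-1,1]$ have sum zero, with $n$ large. In a uniformly random order, all partial sums have modulus at most $Cn^{1/3}\ln n$ with probability at least $\exp(-Cn^{1/3}\ln n)$.*

**Proof of Proposition 3.** We may take $f$ bounded. Put $g=Kf$ and $v_f(x)=\operatorname{Var}_{K(x,\cdot)}(f)$. Let $\Omega=[-2\ln n,2\ln n]^n$. Lemma 1(ii) applies to each coordinate under $K(x,\cdot)$, so $K(x,\Omega)\ge1/2$ for $x\in\Omega$.

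*Step 1: changing one coordinate.* Let $x,x'\in\Omega$ differ in one coordinate. By (16) and Lemma 1(i), $\omega(x,y)$ and $\omega(x',y)$ agree up to a factor $e^{C\ln^2n}$ for $y\in\Omega$. The same then holds for $\nu(x)$ and $\nu(x')$. Thus $K(x,\cdot)\wedge K(x',\cdot)$ has mass at least $e^{-C\ln^2n}$. Integrating $(g(x)-g(x'))^2\le2(f-g(x))^2+2(f-g(x'))^2$ against this measure gives
$$(g(x)-g(x'))^2\le e^{C\ln^2n}\big(v_f(x)+v_f(x')\big).\tag{19}$$

*Step 2: paths.* Let $z=(x,y)$ and $z'=(x',y')$ lie in $\Omega^2$. For $I\subset\{1,\dots,n\}$, let $z^I=(x^I,y^I)$ agree with $z'$ on $I$ and with $z$ elsewhere. Given an order of the coordinates, let $I_j$ consist of the first $j$ of them. Call the order good if, for all $j$,
$$\Big|S(z^{I_j})-\Big(1-\frac jn\Big)S(z)-\frac jnS(z')\Big|\le\Delta:=Cn^{1/3}\ln^3n.$$
The differences $r(x_i',y_i')-r(x_i,y_i)$ are $O(\ln^2n)$. Lemma 4, applied after centering and scaling them, shows that a proportion at least $e^{-\Delta}$ of the orders is good.

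We have $S(z^I)+S(z^{I^c})=S(z)+S(z')$. For a good order, (16) and the convexity of the absolute value thus give
$$\omega(z)\omega(z')\le e^\Delta\,\omega(z^{I_j})\,\omega(z^{I_j^c}).$$
Moreover, by (19) and the Cauchy–Schwarz inequality,
$$(g(x)-g(x'))^2\le2ne^{C\ln^2n}\sum_{j=0}^nv_f(x^{I_j}).$$
Multiply these two inequalities and average over the good orders. Bound this average by $e^\Delta$ times the average over all orders, and integrate. For fixed $I$, the map $(z,z')\mapsto(z^I,z^{I^c})$ preserves Lebesgue measure, so
$$\iint_{\Omega^2\times\Omega^2}(g(x)-g(x'))^2\,\omega(z)\omega(z')\,dz\,dz'\le e^{C\Delta}\mathcal V(f).$$
Let $\bar g$ be the mean of $g$ under $\nu(\cdot|\Omega)$. Since $K(x,\Omega)\ge1/2$ on $\Omega$, we obtain
$$\nu(\Omega)\int_\Omega(g-\bar g)^2\,d\nu\le2e^{C\Delta}\mathcal V(f).\tag{20}$$

*Step 3: the complement of $\Omega$.* Let $W(x)=\sum_ie^{|x_i|}$. Lemma 1(ii) gives $K^2W\le W/4+Cn$, hence $K^2W/W\le\frac12+C1_\Omega$. For any $\varphi\in L^2(\nu)$,
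$$2\varphi(x)\varphi(y)\le\varphi(x)^2\frac{W(y)}{W(x)}+\varphi(y)^2\frac{W(x)}{W(y)}.$$
Reversibility then gives $\|K\varphi\|^2\le\int\varphi^2\,(K^2W/W)\,d\nu$. Therefore
$$\tfrac12\|\varphi\|^2\le\mathcal V(\varphi)+C\int_\Omega\varphi^2\,d\nu.$$
The choice $\varphi=1$ shows that $\nu(\Omega)\ge c$. Next choose $\varphi=g-\bar g$, and note that $\mathcal V(Kf)\le\mathcal V(f)$ by the spectral theorem. With (20), this gives $\operatorname{Var}_\nu(g)\le e^{C\Delta}\mathcal V(f)$. Finally, $\operatorname{Var}_\nu(f)=\operatorname{Var}_\nu(g)+\mathcal V(f)$ and $\Delta=o(n^{2/5})$. ∎

It follows that $K^{T-1}$ has norm at most $e^{-n^2}$ on centered functions, and that the stationary chain satisfies
$$\operatorname{Var}\Big(\sum_{j<N}\varphi(Z_j)\Big)\le NT\langle\nu,\varphi^2\rangle.\tag{21}$$

By Lemma 2, the densities of $K(x,dy)$ with respect to $\nu$ and to $\Pi$ are at most $e^{C(n+|x|^2+|y|^2)}$. Since $|Z_0|^2+|Z_1|^2\le Cn$ w.h.p., the law of $Z_T$ is within $o(1)$ of $\nu$ in total variation. **In statements holding w.h.p., we may therefore treat $(Z_j,\xi_j)_{j\ge T}$ as stationary.**

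For the earlier moves, we shall use
$$\max_{j\le T}D(Z_j)\le s_m+o_{\mathbb P}(1).\tag{22}$$
This is Corollary 1 in the non-Gaussian case. In the Gaussian case it is proved in Section 7.1, independently of Section 5. It implies that $t_T=o_{\mathbb P}(k)$ when $k$ has exponent $s>s_m$.

## 5. Proofs of the convergence results

Theorem 1(i) is immediate from Proposition 2(i), which gives $\frac1n\ln\xi_j\to R(m_j)$ in probability for each fixed $j$.

### 5.1. Convergence in total variation

**Proof of Theorem 2.** Suppose either that $s>s_m\vee s_+$ or that we are in the setting of (ii). Let $B=\{k\alpha\ge T^2\}$. By Lemma 2, and because $\ln T=o(\sqrt n)$,
$$\Pi(B)\to\kappa,\qquad\langle\Pi,1_{B^c}(1\wedge2k\alpha)\rangle\to0,$$
where $\kappa=1$ in the first situation and $\kappa=\Phi(z)$ in the second. We show that $d(k)\to1-\kappa$.

Put $N=\lceil3k\bar\alpha/\kappa\rceil$, and note that $k\bar\alpha\ge T^2\Pi(B)\to\infty$. Over $N$ stationary moves, the sum of $1_B(Z_j)/\alpha(Z_j)$ has mean $N\Pi(B)/\bar\alpha\sim3k$. Its variance is $O(k^2/T)$ by (21). Given $Z$, the variance of the corresponding sum of holding times is $O_{\mathbb P}(k^2/T^2)$. Hence $t_{T+N}>2k$ w.h.p.

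During these $N$ moves, the mean time spent in $B^c$, with each visit truncated at $2k$, is at most $(N/\bar\alpha)\langle\Pi,1_{B^c}(1\wedge2k\alpha)\rangle=o(k)$. Since $t_T=o_{\mathbb P}(k)$,
$$\frac1k\sum_{j<2k}\mathbb P(X_j\notin B)\to0.\tag{23}$$
Choose $j\in[k,2k)$ with $\mathbb P(X_j\notin B)\to0$. As $d$ is nonincreasing, $\liminf d(k)\ge1-\kappa$.

For the upper bound, condition on the event $\{t_1\le k/2,\ |Z_0|^2+|Z_1|^2\le Cn\}$, which holds w.h.p. For $j\ge k/2$, the variable $X_j$ then has a density $f_j\le e^{Cn}$ with respect to $\Pi$, and $f_{j+1}=Pf_j$, where $P$ is the MALA kernel. The Kullback–Leibler divergence dominates the squared Hellinger distance, and $\Pi(dx)P(x,dy)\ge\bar\alpha\,\omega(x,y)\,dx\,dy$. Hence
$$\begin{aligned}H(f_j\Pi|\Pi)-H(f_{j+1}\Pi|\Pi)&=\iint f_j(x)\ln\frac{f_j(x)}{f_{j+1}(y)}\,\Pi(dx)P(x,dy)\\&\ge\bar\alpha\iint\Big(\sqrt{f_j(x)}-\sqrt{f_{j+1}(y)}\Big)^2\omega(x,y)\,dx\,dy\\&\ge\bar\alpha\,\mathcal V\big(\sqrt{f_j}\big).\end{aligned}$$
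The last step follows by conditioning on $y$. Sum over $j$ and apply Proposition 3. With $c_j=\langle\nu,\sqrt{f_j}\rangle$, and using $\alpha\ge T^2/k$ on $B$, we get
$$\frac1k\sum_{k/2\le j\le k}\int_B\big(\sqrt{f_j}-c_j\big)^2\,d\Pi\le\frac{Cn}T.$$
Together with (23), this provides $j\le k$ such that the law of $X_j$ is within $o(1)$ of $\Pi(\cdot|B)$ in total variation. Therefore $\limsup d(k)\le1-\kappa$.

It remains to prove the second assertion of (i). If $s_m<s_+$, it follows from (ii) by monotonicity, letting $z\to-\infty$. If $s_m>s_+$, apply Theorem 1(i) with an admissible exponent in $(s\vee s_+,s_m)$. The limit $m_j$ satisfies $R(m_j)>s_+$, so it differs from $\pi$, and monotonicity concludes the proof. ∎

### 5.2. The law of the components

To pass from occupation times to a fixed time $k$, we use the randomness of one long holding time. Let $k$ have exponent $s$, and let $M$ be an index depending only on $Z$. Set
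$$\mathcal O(B)=\sum_{j\le M}1_B(Z_j)\big(\alpha(Z_j)^{-1}\wedge k\big).$$

**Lemma 5.** *For $\eta>0$ and large $n$,*
$$\mathbb P(X_k\in B,\ t_{M+1}>k\mid Z)\le k^{-1}\mathcal O(\{D<s-\eta\})+e^{-n(s-\eta)}\mathcal O(B).$$

**Proof.** Work conditionally on $Z$, and let $\sigma$ be the first index with $D(Z_\sigma)\ge s-\eta$. By Markov's inequality, the first term bounds the probability that $k<t_{\sigma\wedge(M+1)}$.

For $j>\sigma$, the variable $t_j$ contains the independent summand $\xi_\sigma$, so its atoms have mass at most $e^{-n(s-\eta)}$. As $\xi_j$ is independent of $t_j$,
$$\mathbb P(t_j\le k<t_j+\xi_j\mid Z)\le e^{-n(s-\eta)}\big(\alpha(Z_j)^{-1}\wedge k\big).$$
For $j=\sigma$, the right-hand side is at least one. It remains to sum over the indices $\sigma\le j\le M$ with $Z_j\in B$. ∎

**Proof of Theorem 1(ii).** By Theorem 2, we may assume $s_m<s\le s_+$. Let $u=u(s)$. For a small $\delta>0$, put
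$$N=\lceil\bar\alpha\,e^{n(H_u+s+3\delta)}\rceil,\qquad M=T+N-1.$$
Since $H_u+s=J(\pi_u)\ge J(\pi_1)$, we have $N\to\infty$.

By (14), $N$ stationary moves visit $\{|D-s|\le\delta\}$ at least $e^{2\delta n-o(n)}$ times on average. By (21), the number of visits exceeds half its mean w.h.p. Each visit has mean duration at least $e^{n(s-\delta)}$, so $t_{M+1}>k$ w.h.p.

By (13), for any set $B$, the mean contribution of these $N$ moves to $\mathcal O(B)$ is
$$\frac N{\bar\alpha}\langle\Pi,1_B(1\wedge k\alpha)\rangle\le e^{n(s+3\delta)+o(n)}\pi_u^{\otimes n}(B).\tag{24}$$

Let $O$ be a neighborhood of $\pi_u$ and $B=\{L\notin O\}$, so that $\pi_u^{\otimes n}(B)\le e^{-cn}$. Fix $0<\eta<(c/2)\wedge(s-s_m)$. By Lemma 2, $\pi_u^{\otimes n}(D<s-\eta)\le e^{-c'n}$ for some $c'>0$. Now choose $3\delta<(c/2)\wedge c'$. Both terms in Lemma 5 tend to zero in probability: use (22) for the first $T$ moves and (24) for the others. Thus $\mathbb P(X_k\in B)\to0$. ∎

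## 6. Aging

Exponential estimates are too rough for Theorem 3. We also need a ratio limit, proved in Appendix C. For real $k\ge1$, let
$$G(k)=\langle\Pi,1-(1-\alpha)^k\rangle.$$
The integrand is comparable to $1\wedge k\alpha$. By (13) and (14), $G(k)=e^{-nH_u+o(n)}$ when $k$ has exponent $R(\pi_u)$.

**Lemma 6.** *If $k$ has exponent $R(\pi_u)$ with $0<u<1$, then $G(tk)/G(k)\to t^u$ for every $t>0$.*

**Proof of Theorem 3.** Let $u=u(s)$. We first consider the stationary chain $Z$. Put
$$\zeta_j=\xi_j/k,\qquad N=\frac{k\bar\alpha}{uG(k)}.$$
The exponent of $N$ is $J(\pi_u)-J(\pi_1)>0$.

*Step 1: tails.* For an integer $i$, $\mathbb E(\xi_0\wedge i)=G(i)/\bar\alpha$. Lemma 6 gives the first of the limits
$$N\,\mathbb E(\zeta_0\wedge t)\to t^u/u,\qquad N\,\mathbb P(\zeta_0>t)\to t^{-\beta}.\tag{25}$$
The second follows because derivatives of concave functions converge wherever their limit is differentiable.

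*Step 2: long holding times are isolated.* Fix $\varepsilon>0$ and let $i=\lfloor\varepsilon k\rfloor$. Given $\zeta_0>\varepsilon$, the law of $Z_0$ is proportional to $i\alpha(1-\alpha)^i\Pi$. This measure is at most $(1\wedge i\alpha)\Pi$, and by (25) its mass is of order $G(k)$. By (13), $Z_0$ is then of type $\pi_u$.

Let $(m_j')$ be the sequence (2) started at $\pi_u$. Suppose that $R(m_j')\ge s$ for some $j\ge1$. Proposition 2(ii) and (10) give
$$J(\pi_u)\ge J(m_j')\ge H(m_j'|\pi)+uR(m_j')+(1-u)s\ge J(\pi_u)+H(m_j'|\pi_u).$$
So $m_j'=\pi_u$, and the sequence is periodic. This contradicts its convergence to $\pi_1\ne\pi_u$. Since $R(m_j')\to s_-<s$, we conclude that $\sup_{j\ge1}R(m_j')<s$. Corollary 1 now gives
$$\mathbb P\Big(\max_{1\le j\le nT}\zeta_j>\varepsilon\ \Big|\ \zeta_0>\varepsilon\Big)\to0.\tag{26}$$

*Step 3: Poisson convergence.* Let $\varphi\ge0$ be continuous with compact support in $[0,\infty)\times(\varepsilon,\infty)$, and write $\varphi_j=\varphi(j/N,\zeta_j)$. Divide the $O(N)$ relevant indices into blocks of length $nT$, separated by gaps of length $T$. By (25), the probability that some gap contains a $\zeta_j>\varepsilon$ is $O(1/n)$.

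Let $\mathcal M$ count the indices with $\zeta_j>\varepsilon$ in a block $I$. All but the last of them are followed by another one, so (25) and (26) give $\mathbb E(\mathcal M-1)^+=o(nT/N)$. Consequently
$$\mathbb E\,e^{-\sum_{j\in I}\varphi_j}=1-\sum_{j\in I}\mathbb E(1-e^{-\varphi_j})+o(nT/N).$$
By Proposition 3, factorizing the expectation over the blocks costs at most $e^{-n^2}$ per block. Hence
$$\mathbb E\,e^{-\sum_j\varphi_j}\to\exp\Big(-\iint(1-e^{-\varphi(\tau,t)})\,\beta t^{-\beta-1}\,d\tau\,dt\Big).$$
The points $(j/N,\zeta_j)$ thus converge to a Poisson process with intensity $\beta t^{-\beta-1}d\tau\,dt$.

*Step 4: the clock.* By (25), the terms with $\zeta_j\le\varepsilon$ contribute at most $\varepsilon^u/u+o(1)$ in mean per $N$ indices, and the largest term is tight. The standard summation argument [21, Section 7.2] shows that $\sum_{j<N\tau}\zeta_j$ converges, in the Skorokhod $J_1$ topology, to a $\beta$-stable subordinator. Since $t_T=o_{\mathbb P}(k)$, the process $t_{T+\lfloor N\tau\rfloor}/k$ of the original chain has the same limit.

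The event in the theorem is that no $t_j/k$ lies in $(1,1+t]$. Almost surely, the closed range of the subordinator contains neither endpoint. The probability therefore converges to the probability that this range avoids the interval. By the Dynkin–Lamperti arcsine law [4], the last point of the range before $1+t$, divided by $1+t$, has the Beta$(\beta,1-\beta)$ distribution. This is the stated formula. ∎

## 7. Gaussian and nearly Gaussian targets

### 7.1. The Gaussian case

Here $r(x,y)=\frac h8(x^2-y^2)$. With $w=1+\theta h^2/4$,
$$Q_\theta(x,\cdot)=\mathcal N\Big(\frac{bx}w,\frac hw\Big),\qquad\Lambda_\theta(x)=\frac{(w-1)(w-b^2)}{2hw}\,x^2-\frac{\ln w}2.$$
Thus $R(\mu)=\mathsf R(v)$ depends only on $v=\langle\mu,x^2\rangle$. The function $\mathsf R$ vanishes on $[v_0,\infty)$, where $\theta(\mu)=0$, and is strictly decreasing on $[0,v_0]$.

For $v\in[1,v_0]$, condition (7) reads $v=b^2v/w^2+h/w$. Its solution lies in $[1,w_+]$, and $w_+\le1+h^2/4$. This gives (5), and $\pi_{u(s)}=\mathcal N(0,v(s))$.

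For all $v\ge1$, one step of (2) changes the second moment into
$$\psi(v)=v\wedge(b^2v+h),\qquad\text{and}\qquad\mathsf R(\psi(v))=\mathsf R(v).\tag{27}$$
In particular $R(m_j)=0$ for all $j$, $m_j\to\mathcal N(0,v_0)$, and $s_m=s_-$.

**Proof of (22) and of Theorem 4.** By rotation invariance, $\rho_j=|Z_j|^2/n$ is a Markov chain. Applying (8) to a point with equal coordinates gives
$$D(Z_j)=\mathsf R(\rho_j)+O\big((1+\rho_j)/\sqrt n\big).$$

*Step 1: the radius.* The transition density from $\rho$ to $\rho'$ is proportional to a rescaled noncentral chi-square density, multiplied by $e^{-nh(\rho'-\rho)^+/8}$. Both factors have a monotone likelihood ratio in $(\rho,\rho')$ [16], so the chain is stochastically monotone.

Since $\rho_0\to\langle m,x^2\rangle>v(s_-)$, we can couple it to stay above a stationary copy w.h.p. With (15), this gives
$$\min_{j\le T}\rho_j\ge v(s_-)-o_{\mathbb P}(1),\qquad\text{where }v(s_-)>1.$$

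Fix $C_0>\langle m,x^2\rangle$, so that $\psi(C_0)<C_0$. For $\rho_j\in[1,C_0]$ and the optimal $\theta$, the prefactor in (17) is $e^{O(\sqrt n)}$. Gaussian concentration then shows that $|\rho_{j+1}-\psi(\rho_j)|>\varepsilon$ has exponentially small probability, uniformly on this range. Hence all the $\rho_j$ with $j\le T$ lie in $[1,C_0]$ w.h.p. This proves (22) and, by (27),
$$\max_{j<T}|D(Z_{j+1})-D(Z_j)|\to0\quad\text{in probability.}\tag{28}$$
Theorem 1(ii) now covers $s>s_-$. Assume from here on that $0<s\le s_-$.

*Step 2: the direction.* If $Z_0$ had law $\mathcal N(0,v_0)^{\otimes n}$, each $Z_j/\sqrt{\rho_j}$ would be uniform on the sphere of radius $\sqrt n$. The empirical measures of these vectors, for $j\le T$, would all lie in a given neighborhood of $\mathcal N(0,1)$, except with exponentially small probability. The starting points from which this fails with probability above $1/n$ thus form an $\mathcal N(0,v_0)$-negligible set.

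By Proposition 2(i) and (iii), the property holds w.h.p. for our chain, for $j_0\le j\le T$ with some fixed $j_0$. The depths of the first $j_0$ positions tend to zero. Consequently, given a neighborhood $O$ of $\mathcal N(0,v(s))$, there is $c>0$ such that w.h.p.
$$j\le T\ \text{ and }\ |D(Z_j)-s|\le c\quad\Longrightarrow\quad L(Z_j)\in O.\tag{29}$$

*Step 3: conclusion.* Suppose $s<s_-$, and take $c<s_--s$. Let $M$ be the first index with depth above $s+c/2$. Since $D(Z_T)\to s_-$, we have $M\le T$ w.h.p. Also $\xi_M>k$ w.h.p., and by (28) all depths up to $M$ are at most $s+c$. By (29),
$$\mathcal O(\{L\notin O\})\le(T+1)e^{n(s-c)}\quad\text{w.h.p.}$$
Likewise, $\mathcal O(\{D<s-\eta\})\le(T+1)e^{n(s-\eta)}$ w.h.p. Lemma 5 with $\eta=c/2$ concludes the proof in this case.

If $s=s_-$, then (22) and (29) give the same two bounds for the first $T$ moves. The later moves are treated as in the proof of Theorem 1(ii), with $u=1$ and $\eta$ small. ∎

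### 7.2. Perturbations of the Gaussian case

**Proof of Proposition 1.** Suppose that $\sup_x|V_i'(x)-x|\to0$ while $s_m^i\ge s_+^i$. Quantities without the index $i$ refer to the Gaussian potential.

The bounds in Lemma 1(i)–(ii) hold uniformly in $i$, and the kernels converge locally uniformly. Thus $R$ and the recursion (2) pass to the limit along convergent sequences of measures. In particular, $s_+^i\to s_+$.

Fix $s\in(s_-,s_+)$, and let $j_i$ be the first index with $R^i(m^i_j)>s$. For fixed $j$ we have $R^i(m_j^i)\to0$, so $j_i\to\infty$. After extracting a subsequence, $m^i_{j_i-l}\to\mu_{-l}$ for every $l\ge0$. These limits follow the Gaussian recursion, and
$$R(\mu_{-l})\le s\le R(\mu_0)\quad\text{for }l\ge1.$$
By (27), $R(\mu_{-l})=s$ for all $l$. Hence $\mu_0=\mu_{-l}Q_\theta^l$, with $\theta$ and the second moment independent of $l$. Letting $l\to\infty$ gives $\mu_0=\mathcal N(0,v(s))=\pi_{u(s)}$.

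As in the proof of Proposition 2(iii), $m^i_{j_i}\to\mu_0$ in $L^1$. By (18) and the uniform Gaussian tails, the entropies converge too. So $J^i(m^i_{j_i})\to J(\pi_{u(s)})$, which is smaller than $s_+$ by (12). Since $R^i\le J^i$ and $J^i$ is nonincreasing along (2),
$$\sup_jR^i(m^i_j)\le s\vee J^i(m^i_{j_i})<s_+^i$$
for large $i$. As $s_-^i<s_+^i$, this is a contradiction. ∎

## Appendix A: Proof of Lemma 1

A direct computation gives
$$r(x,y)=V(x)-V(y)+\frac{y-x}2\big(V'(x)+V'(y)\big)+\frac h8\big(V'(x)^2-V'(y)^2\big).$$
By (1), for every $\varepsilon>0$,
$$\Big|r(x,y)-\frac h8(x^2-y^2)\Big|\le\varepsilon(x^2+y^2)+C_\varepsilon.\tag{30}$$
Moreover $V(x)\sim x^2/2$, and the mean of the proposal is $\bar y(x)=bx+o(x)$, with $|b|<1$. This proves (i).

For (ii), choose $|b|<\lambda'<\lambda<1$ and $C_0$ such that $|\bar y(x)|+1\le\lambda'|x|+C_0$. Let $|y'-\bar y(x)|\le1$ and $|y|\ge\lambda|x|+C_1$. For $C_1$ large, $|y'|\le(\lambda'/\lambda)|y|$, and (30) gives $r(x,y)\le r(x,y')$. Since $A$ is nondecreasing, the density of $Y$ at such a point $y$ is at most
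$$\frac{q(x,y)}{\int_{|y'-\bar y(x)|\le1}q(x,y')\,dy'}=Cq(x,y).$$
The Gaussian tail bound follows.

For (iii), Jensen's inequality and (30) give
$$\Lambda_\theta(x)\ge\theta\int qr\,dy=\theta\Big(\frac h8(1-b^2)+o(1)\Big)x^2.$$

Under the assumption of (iv), continuity gives $r(x,y)-r(x,0)-r(0,y)=0$ everywhere. This reads $y(V'(x)-V'(0))=x(V'(y)-V'(0))$, so $V'$ is affine. ∎

## Appendix B: Proof of Lemma 4

Let $l=\lceil n^{2/3}\rceil$. Place $n'\ge l$ numbers from $[-1,1]$, with mean $\bar d$, on a circle. The sums over the $n'$ arcs of length $l$ have average $l\bar d$, and consecutive sums differ by at most $2$. One of them is therefore within $1$ of $l\bar d$. By rotation invariance, in a uniform order the first $l$ numbers have this property with probability at least $1/n'$.

Apply this to successive blocks of length $l$. If the current partial sum is $\Sigma$ and $n'$ numbers remain, then $\bar d=-\Sigma/n'$. A successful block thus increases $|\Sigma|$ by at most $1$. With probability at least $n^{-n^{1/3}}$, all partial sums at the ends of blocks have modulus at most $n^{1/3}$.

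This event depends only on the contents of the blocks. Given these contents, the order within each block, including the last incomplete one, is uniform. By Hoeffding's inequality for sampling without replacement, the probability that some partial sum deviates from its conditional mean by more than $n^{1/3}\ln n$ is at most $2ne^{-c\ln^2n}\le1/2$. ∎

## Appendix C: Proof of Lemma 6

Both steps modify one coordinate and compare the resulting weights, in the spirit of the ratio limit theorem of Chung and Erdős [10]. Write $\theta=\vartheta_u$.

*Step 1.* Let $x=x^n$ satisfy $L(x)\to\pi_u$, and set
$$A(t)=\int\big(1\wedge e^{t+S(x,y)}\big)\,Q_0^{\otimes n}(x,dy).$$
We claim that $A(t)/A(0)\to e^{\theta t}$ for every $t\in\mathbb R$.

Let $K_t$ be the probability measure obtained by normalizing this integrand. Then $K_t\le e^{2|t|}K(x,\cdot)\le e^{o(n)}Q_\theta^{\otimes n}(x,\cdot)$, by (17).

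The range of $r(0,\cdot)$ is a half-line, so it contains values $r_0,r_1$ with $r_0=t+r_1$. Choose bounded open intervals $U\ni0$, $U_0$ and $U_1$ such that $|r-r_a|\le\varepsilon$ on $U\times U_a$ for $a=0,1$. If $x_i\in U$, conditioning on $y_i$ shows that
$$A(0)\frac{K_0(y_i\in U_0)}{Q_0(x_i,U_0)}\qquad\text{and}\qquad A(t)\frac{K_t(y_i\in U_1)}{Q_0(x_i,U_1)}$$
agree up to a factor $e^{2\varepsilon}$.

Sum over these indices $i$, of which there are at least $cn$. By Hoeffding's inequality and the domination above, replacing $K_0$ and $K_t$ by $Q_\theta^{\otimes n}(x,\cdot)$ changes each sum of ratios by $o(n)$. Finally, $Q_\theta(x_i,U_a)/Q_0(x_i,U_a)$ equals $e^{\theta r_a-\Lambda_\theta(x_i)}$ up to a factor $e^\varepsilon$. So $A(t)/A(0)$ equals $e^{\theta t}$ up to a factor $e^{4\varepsilon+o(1)}$, which proves the claim.

By monotonicity, the convergence is locally uniform in $t$. Also $A(t)/A(0)\le e^{t^+}$. Apply the claim to $z\in\mathbb R^{n-1}$, and note that $\alpha(x_1,z)=\int q(x_1,y)A(r(x_1,y))\,dy$. Dominated convergence gives
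$$\frac{\alpha(x_1,z)}{\alpha(x_1',z)}\to e^{\Lambda_\theta(x_1)-\Lambda_\theta(x_1')}\quad\text{whenever }L(z)\to\pi_u,\tag{31}$$
locally uniformly in $x_1,x_1'$.

*Step 2.* Let $\Pi_k=(1-(1-\alpha)^k)\Pi/G(k)$. This law is exchangeable, and it is of type $\pi_u$ by (13). For an interval $U$ and a neighborhood $O$ of $\pi_u$, it follows that
$$\Pi_k(x_1\in U,\ L(z)\in O)\to\pi_u(U).$$
The same holds for $\Pi_{tk}$.

By Lemma 1(iii), the range of $\Lambda_\theta$ is a half-line. Choose bounded open intervals $U_0,U_1$ such that
$$\ln t-3\varepsilon\le\Lambda_\theta(x_1)-\Lambda_\theta(x_1')\le\ln t-\varepsilon\qquad\text{for }x_1\in U_0,\ x_1'\in U_1.$$
When $L(z)$ is close to $\pi_u$, the acceptance probabilities in (31) are exponentially small. For $O$ small enough, $n$ large and $L(z)\in O$, (31) therefore implies
$$1-(1-\alpha(x_1,z))^k\le1-(1-\alpha(x_1',z))^{tk}.$$
Integrate this inequality against $\pi(\cdot|U_0)\otimes\pi(\cdot|U_1)\otimes\pi^{\otimes(n-1)}$ over $\{L(z)\in O\}$. We obtain
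$$\liminf\frac{G(tk)}{G(k)}\ge\frac{\pi_u(U_0)/\pi(U_0)}{\pi_u(U_1)/\pi(U_1)}\ge t^ue^{-3\varepsilon}.$$
Let $\varepsilon\to0$. The matching upper bound follows on replacing $(k,t)$ by $(tk,1/t)$. ∎
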